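\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}

\def\d{\,{\rm d}}
\def\eps{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{Template Matching with Ranks:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the rank-based estimator of the shift of a periodic template, which Arias-Castro and Zheng showed to be asymptotically normal. We give a short, self-contained proof of their theorem that uses no empirical process theory. A variance bound and Fubini's theorem yield an expansion of the criterion that holds at all shifts at once, and the rate of convergence and the limit distribution are both read off from it. The proof applies to every Lipschitz template and to asymmetric noise. It also shows that the true shift is the only maximizer of the population criterion, which these authors conjectured and had to assume.
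\end{abstract}

\noindent
{\small {\bf Keywords:} template matching, R-estimation, Spearman rank correlation, asymptotic normality, Hoeffding decomposition}

\section{Introduction}
\label{sec:intro}

In template matching, a known waveform has to be located in a noisy signal. The usual method correlates the signal with every shift of the waveform and keeps the best shift. To protect it against heavy-tailed noise, \cite{AZranks} first replace the signal by its ranks. Their main result (Theorem~2.6 there) is that the resulting R-estimator is asymptotically normal, with an explicit variance. A companion paper treats M-estimators and surveys the area \citep{AZm}.

Their proof, the only one we know of, has three stages. Consistency comes from two uniform laws of large numbers and a conjecture on the population criterion, taken as a hypothesis. The $\sqrt n$ rate comes from a bracketing entropy bound, Dudley's entropy bound, and a peeling argument. The limit distribution comes from an inequality of \cite{hajek} and the argmax theorem. For the related maximum rank correlation estimator, \cite{sherman} likewise relies on a uniform bound for degenerate $U$-processes. Here we replace the three stages by one inequality, \eqref{key} below, whose random error term is an integral and can therefore be bounded by taking its expectation.

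The ingredients have precedents. Our decomposition of the ranks is that of \cite{hoeffding}, and amounts to the simplest case of H\'ajek's projection; we prove what we need of it. The passage from a quadratic expansion to the limit distribution is standard \citep{pollard, sherman, vdv}. Bounding a function of one variable by an integral of its derivative is an old device, and in likelihood theory it has been known since \cite{lecam} and \cite{IK} that, for a scalar parameter, conditions on first derivatives can suffice. \cite{HP} also obtain consistency and normality together, but they use convexity of the criterion in the parameter, which a periodic criterion lacks. Finally, we compute the curvature of the population criterion as in \cite[Prop~2.2]{AZranks}, and we locate its maximum by the convexity argument behind cyclical monotonicity \citep{rockafellar}.

\subsection{Model and methods}

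The observations are
\[
Y_i = f(x_i - \theta^*) + Z_i, \qquad x_i := i/n, \qquad i = 1, \dots, n.
\]
The template $f$ is known, the shift $\theta^*$ is not, and the $Z_i$ are iid with density $\phi$ and distribution function $\Phi$.

\begin{asp}
\label{asp:template}
$f$ is Lipschitz and 1-periodic, and $f(\cdot - \theta) \not\equiv f$ unless $\theta$ is an integer.
\end{asp}

\begin{asp}
\label{asp:noise}
$\phi$ is square integrable.
\end{asp}

Assumption~\ref{asp:noise} is weaker than the condition $|\phi|_\infty < \infty$, which \cite{AZranks} use in their proof (Section~5.2 there) without listing it. Some such condition has to be read into their theorem, as we show in Section~\ref{sec:noise}.

Let $R_i := \sum_j \IND{Y_j \le Y_i}$ be the rank of $Y_i$. The R-estimator $\hat\theta_n$ is any measurable maximizer of
\[
\widehat M_n(\theta) := \frac1n \sum_{i=1}^n \frac{R_i}{n} f(x_i - \theta).
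\]
Shifts are only defined modulo 1, and we take the representative with $|\hat\theta_n - \theta^*| \le 1/2$.

\subsection{Content}

Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on the method. The whole proof of the theorem is in Sections~\ref{sec:prelim}--\ref{sec:proof_normal}. Section~\ref{sec:proof_example} constructs an example that the proof does not use.

\section{Theoretical properties}
\label{sec:theory}

\subsection{The population criterion}

The difference $Z_2 - Z_1$ has distribution function and density
\[
\Phi_2(w) := \int_{-\infty}^\infty \Phi(z + w) \phi(z) \d z, \qquad
\phi_2(w) := \int_{-\infty}^\infty \phi(z + w) \phi(z) \d z,
\]
and the population counterpart of $\widehat M_n$ is
\[
M(\theta) := \int_0^1 \int_0^1 \Phi_2(f(t) - f(x))\, f(t + \theta^* - \theta) \d x \d t.
\]
The first assertion below is the conjecture that appears as Assumption~3 in \citep{AZranks}.

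\begin{prp}
\label{prp:M}
Under Assumptions~\ref{asp:template} and~\ref{asp:noise}, $\theta^*$ is the only maximizer of $M$ modulo 1. Moreover, $M$ is twice differentiable and $M''(\theta^*) = -\kappa < 0$, where
\begin{equation}
\label{kappa}
\kappa := \int_0^1 \int_0^1 f'(t)^2 \phi_2(f(t) - f(x)) \d x \d t.
\end{equation}
\end{prp}

\subsection{Rate of convergence and limit distribution}

\begin{theorem}
\label{thm:normal}
Under Assumptions~\ref{asp:template} and~\ref{asp:noise},
\[
\sqrt n (\hat\theta_n - \theta^*) \Longrightarrow \mathcal N\big(0, \gamma^2/M''(\theta^*)^2\big),
\]
where $M''(\theta^*) = -\kappa$ and, with $\Xi(w, z) := \Phi(z + w) - \Phi_2(w)$,
\begin{equation}
\label{gamma}
\gamma^2 := \int_0^1 \int_{-\infty}^\infty \bigg[\int_0^1 (f'(t) - f'(x))\, \Xi(f(t) - f(x), z) \d x\bigg]^2 \phi(z) \d z \d t.
\end{equation}
In particular, $\hat\theta_n$ is $\sqrt n$-consistent.
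\end{theorem}

When $\phi$ is even, $\Xi(-w, -z) = -\Xi(w, z)$, and the substitution $z \mapsto -z$ turns the bracket in \eqref{gamma} into $\int_0^1 (f'(x) - f'(t))\, \Xi(f(x) - f(t), z) \d x$. This is the form given by \cite{AZranks}. We thus recover their Theorems~2.3, 2.4 and~2.6, without assuming that $f'$ is continuous, that $\phi$ is even, or that $\theta^*$ maximizes $M$. In particular, the limit distribution now covers the two piecewise linear templates in their simulations.

\subsection{The condition on the noise}
\label{sec:noise}

With no restriction on the size of $\phi$, the statement is false, even under all the hypotheses listed in \citep{AZranks}.

\begin{prp}
\label{prp:example}
There are an even density $\phi$ and a continuously differentiable $f$ satisfying Assumption~\ref{asp:template} such that $\theta^*$ is the only maximizer of $M$ modulo 1 and the integral \eqref{kappa} is finite, but $M''(\theta^*)$ does not exist.
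\end{prp}

\section{Discussion}
\label{sec:discussion}

The proof rests on the fact that, for any measurable function $e$ and any real $h$,
\begin{equation}
\label{weight}
\bigg|\int_0^h e(s) \d s\bigg| \le (1 + h^2) \int_{-\infty}^\infty \frac{|e(s)|}{1 + s^2} \d s,
\end{equation}
simply because $1 + s^2 \le 1 + h^2$ between $0$ and $h$. When $e$ is random, the mean of the last integral involves only one value of $s$ at a time, so no maximal inequality is needed. The price is the factor $1 + h^2$, and the quadratic decrease of the population criterion absorbs it over the whole period. This is why we need neither a separate proof of consistency nor peeling.

The device is tied to a scalar shift and an absolutely continuous template. We make no claim about shifts of images or about templates with jumps.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}
\label{sec:prelim}

Besides basic integration theory, we use two textbook facts. The first is that translation is continuous in $L^2$, on the line and on the circle. The second is Lindeberg's theorem for bounded arrays: if, for each $n$, the variables $V_1, \dots, V_n$ are independent, centered, and bounded by a fixed constant, and $\frac1n \sum_i \E[V_i^2] \to \gamma^2$, then $n^{-1/2} \sum_i V_i \Rightarrow \mathcal N(0, \gamma^2)$. By the first fact and the Cauchy--Schwarz inequality, $\phi_2$ is continuous and bounded, with $\phi_2(0) = \int \phi^2 > 0$.

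Replacing $x_i$ by $x_i - \theta^*$ and $\theta$ by $\theta - \theta^*$, we take $\theta^* = 0$. The cells $I_i := (x_i - 1/n, x_i]$ still partition the circle $\mathbb R/\mathbb Z$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R/\mathbb Z)$, and set $f_\theta := f(\cdot - \theta)$ and $f'_\theta := f'(\cdot - \theta)$. Constants $C$ depend only on $f$ and $\phi$. Define
\[
g(y) := \int_0^1 \Phi_2(y - f(x)) \d x, \qquad m := g \circ f, \qquad \text{so that } M(\theta) = \ip{m}{f_\theta}.
\]
Let $r_n$ be the step function equal to $R_i/n$ on $I_i$, and let $\xi_n := \sqrt n\, (r_n - m)$.

\begin{lem}
\label{lem:ranks}
We have $\E|\ip{\xi_n}{b}| \le C \|b\|$ for every $b \in L^2(\mathbb R/\mathbb Z)$, and $\ip{\xi_n}{f'} \Rightarrow \mathcal N(0, \gamma^2)$.
\end{lem}

\begin{proof}
Put $w_{ij} := f(x_i) - f(x_j)$ and $A_{ij} := \Xi(w_{ij}, Z_i)$, so that $|A_{ij}| \le 1$. For $i \ne j$, the indicator $\IND{Y_j \le Y_i}$ has mean $\Phi_2(w_{ij})$. Its conditional mean is $\Phi_2(w_{ij}) + A_{ij}$ given $Z_i$, and $\Phi_2(w_{ij}) - A_{ji}$ given $Z_j$. Hence
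\[
\IND{Y_j \le Y_i} = \Phi_2(w_{ij}) + A_{ij} - A_{ji} + D_{ij},
\]
where $D_{ij}$ is a function of $(Z_i, Z_j)$, bounded by 3, with mean zero given either variable. The $D_{ij}$ with $i < j$ are therefore uncorrelated, and $D_{ji} = -D_{ij}$ almost surely.

Let $b_i := n \int_{I_i} b$, so that $\ip{r_n}{b} = n^{-2} \sum_i b_i R_i$. Summing the last display against $b_i$ gives
\begin{equation}
\label{decomp}
\ip{\xi_n}{b} = \frac1{\sqrt n} \sum_i V_i + \frac1{n^{3/2}} \sum_{i < j} (b_i - b_j) D_{ij} + \sqrt n\, \ip{\E[r_n] - m}{b},
\end{equation}
where $V_i := \frac1n \sum_j (b_i - b_j) A_{ij}$ is centered and depends on $Z_i$ alone. Since
\[
\frac1{n^2} \sum_{i, j} (b_i - b_j)^2 \le \frac2n \sum_i b_i^2 \le 2 \|b\|^2,
\]
the first two terms in \eqref{decomp} have second moments at most $2\|b\|^2$ and $9 \|b\|^2/n$, respectively. On $I_i$ we have $\E[r_n] = \frac1{2n} + \frac1n \sum_j \Phi_2(w_{ij})$, which is within $C/n$ of $m$ because $\Phi_2(f(t) - f(x))$ is Lipschitz in $(t, x)$. The third term is thus at most $C \|b\|/\sqrt n$ in absolute value. This proves the first claim, and shows that the last two terms tend to zero in probability.

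Now take $b = f'$, so that $|V_i| \le 2 |f'|_\infty$. The average $\frac1n \sum_i \E[V_i^2]$ is exactly the integral \eqref{gamma} with $f$ and $f'$ replaced by the step functions whose values on $I_i$ are $f(x_i)$ and $b_i = n (f(x_i) - f(x_i - 1/n))$. These converge boundedly to $f$ and $f'$ wherever $f$ is differentiable, hence almost everywhere. As $\Xi$ is bounded and continuous, the average tends to $\gamma^2$, and Lindeberg's theorem applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:M}}
\label{sec:proof_M}

The derivative $g'(y) = \int_0^1 \phi_2(y - f(x)) \d x$ is bounded and continuous. It is positive at every $y = f(t)$, because the integrand is then continuous, nonnegative, and positive at $x = t$. A primitive $G$ of $g$ is therefore strictly convex on the range of $f$, so that
\[
g(f)\, (f_\theta - f) \le G(f_\theta) - G(f),
\]
with strict inequality on the open set where $f_\theta \ne f$. Over a period, the left-hand side integrates to $M(\theta) - M(0)$ and the right-hand side to 0. Hence $M(\theta) < M(0)$ unless $\theta$ is an integer.

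As $f$ and $m$ are Lipschitz, dominated convergence gives
\[
M'(\theta) = -\ip{m}{f'_\theta} = -\ip{m(\cdot + \theta)}{f'}, \qquad M''(\theta) = -\ip{m'(\cdot + \theta)}{f'}.
\]
Thus $M''(0) = -\int_0^1 g'(f(t)) f'(t)^2 \d t = -\kappa$, which is negative since $f$ is not constant. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}
\label{sec:proof_normal}

By Proposition~\ref{prp:M} and Taylor's formula, $M(\theta) - M(0) = -\frac12 q(\theta) \theta^2$ for a continuous function $q$ with $q(0) = \kappa$ and $q_0 := \min_{|\theta| \le 1/2} q(\theta) > 0$. Set
\[
W_n(h) := n \big[\widehat M_n(h/\sqrt n) - \widehat M_n(0)\big], \qquad
S_n := -\ip{\xi_n}{f'}, \qquad
\omega(\theta) := \|f'_\theta - f'\|.
\]
Then $\hat h_n := \sqrt n\, \hat\theta_n$ maximizes $W_n$, and $S_n \Rightarrow \mathcal N(0, \gamma^2)$ by Lemma~\ref{lem:ranks}. Also, $\omega \le 2 \|f'\|$ and $\omega(\theta) \to 0$ as $\theta \to 0$.

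\paragraph{The expansion.}
Given $h$, let $u := f_{h/\sqrt n} - f$, so that $W_n(h) = \sum_i (R_i/n)\, u(x_i)$. The value $u(x_i)$ differs from the average of $u$ over $I_i$ by at most $\int_{I_i} |u'|$, and $0 \le R_i/n \le 1$. Hence
\[
\big|W_n(h) - n \ip{r_n}{u}\big| \le \int_0^1 |u'| \le \omega(h/\sqrt n).
\]
Since $r_n = m + \xi_n/\sqrt n$ and $\sqrt n\, u = -\int_0^h f'_{s/\sqrt n} \d s$, we also have
\[
n \ip{r_n}{u} = -\tfrac12 q(h/\sqrt n)\, h^2 + h S_n - \int_0^h e_n(s) \d s, \qquad e_n(s) := \ip{\xi_n}{f'_{s/\sqrt n} - f'}.
\]
By \eqref{weight}, it follows that, for all real $h$ simultaneously,
\begin{equation}
\label{key}
\Big|W_n(h) - h S_n + \tfrac12 q(h/\sqrt n)\, h^2\Big| \le (1 + h^2)\, \eps_n + \omega(h/\sqrt n), \qquad \eps_n := \int_{-\infty}^\infty \frac{|e_n(s)|}{1 + s^2} \d s.
\end{equation}
Here $\eps_n \to 0$ in probability, because Fubini's theorem, Lemma~\ref{lem:ranks}, and dominated convergence give
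\[
\E[\eps_n] \le C \int_{-\infty}^\infty \frac{\omega(s/\sqrt n)}{1 + s^2} \d s \longrightarrow 0.
\]

\paragraph{The rate.}
We have $W_n(\hat h_n) \ge W_n(0) = 0$ and $q(\hat\theta_n) \ge q_0$. On the event $\eps_n \le q_0/4$, whose probability tends to 1, \eqref{key} therefore gives
\[
\tfrac14 q_0\, \hat h_n^2 \le |S_n|\, |\hat h_n| + \tfrac14 q_0 + 2 \|f'\|.
\]
As $S_n = O_P(1)$, this forces $\hat h_n = O_P(1)$.

\paragraph{The limit.}
For any random sequence $h_n = O_P(1)$, \eqref{key} reads $W_n(h_n) = h_n S_n - \frac12 \kappa h_n^2 + o_P(1)$. Applying this to $\hat h_n$ and to $S_n/\kappa$, we get
\[
0 \le W_n(\hat h_n) - W_n(S_n/\kappa) = -\tfrac12 \kappa\, (\hat h_n - S_n/\kappa)^2 + o_P(1).
\]
Hence $\sqrt n\, \hat\theta_n = S_n/\kappa + o_P(1) \Rightarrow \mathcal N(0, \gamma^2/\kappa^2)$. \qed

\subsection{Proof of Proposition~\ref{prp:example}}
\label{sec:proof_example}

We take $\theta^* = 0$, write $\lesssim$ for inequality up to an absolute constant, and use the usual convention $0 \cdot \infty = 0$ in \eqref{kappa}.

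\paragraph{The noise.}
Let $\phi(z) := 1/(|z| \log^2 |z|)$ for $0 < |z| \le e^{-2}$, and $\phi := 0$ elsewhere. This density is even and nonincreasing on $(0, \infty)$. For small $y > 0$ we have $\P(|Z_1| \le y) = 2/|\log y|$, and so
\begin{gather*}
\Phi_2(y) - \Phi_2(0) \ge \tfrac12 \P(|Z_1| \le y/2)^2 \gtrsim |\log y|^{-2}, \\
\phi_2(y) = 2 \int_{-y/2}^\infty \phi(z) \phi(z + y) \d z \le 2 \phi(y/2) \P(|Z_1| \le y) + 2 \int_y^\infty \phi^2 \lesssim y^{-1} |\log y|^{-3}.
\end{gather*}

\paragraph{The template.}
For $k \ge 3$, let $a_k := e^{-k^3}$ and $\ell_k := k a_k$. A $k$-bump is a translate of $a_k \sin^2(\pi x/\ell_k)$, $0 \le x \le \ell_k$. For each $k$ in turn, lay down $k^8$ such bumps, each followed by a gap of length $\ell_k$. The total length is less than $1/2$, and we set $f := 0$ on the gaps and on the rest of the period. On a $k$-bump, $|f'| \le (2\pi/k) \sqrt{f/a_k} \le 2\pi/k$. Thus $f$ is continuously differentiable and satisfies Assumption~\ref{asp:template}. Since $f$ vanishes on half of the period, the increments of $g$ are at least half those of $\Phi_2$. So $g$ is strictly increasing on the range of $f$, and the convexity argument of Section~\ref{sec:proof_M} shows that $0$ is the only maximizer of $M$ modulo 1.

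\paragraph{The integral is finite.}
The substitution $y = f(t)$ on each half of each bump gives
\[
\kappa \lesssim \sum_k k^7 \int_0^1 \int_0^{a_k} \sqrt{y/a_k}\; \phi_2(y - f(x)) \d y \d x.
\]
By the bound on $\phi_2$, the points $x$ with $f(x) = 0$ contribute $\lesssim k^{-9}$ to the double integral. For any interval $J$ of length $a_k$, the set $\{x : f(x) > 0,\ f(x) \in J\}$ has measure $\lesssim \sum_j j^8 \ell_j \sqrt{a_k/a_j} \lesssim \sqrt{a_k}$. As $\phi_2$ is a density, the points with $f(x) > 0$ therefore contribute $\lesssim \sqrt{a_k}$. Hence $\kappa \lesssim \sum_k k^7 (k^{-9} + \sqrt{a_k}) < \infty$.

\paragraph{The second derivative does not exist.}
We have
\[
2 M(0) - M(\theta) - M(-\theta) = \int_0^1 \big(g(f_\theta) - g(f)\big) (f_\theta - f),
\]
and the integrand is nonnegative. For $\theta = \ell_k$, on the middle half of the gap following each $k$-bump, we have $f = 0$ and $f_\theta \ge a_k/2$. The integral is then
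\[
\gtrsim k^8 \ell_k\, a_k \big(\Phi_2(a_k/2) - \Phi_2(0)\big) \gtrsim k^2 \ell_k\, a_k = k\, \ell_k^2.
\]
It would be $O(\ell_k^2)$ if $M''(0)$ existed. \qed

\small
\begin{thebibliography}{99}

\bibitem[Arias-Castro and Zheng(2020a)]{AZranks}
Arias-Castro, E. and L. Zheng (2020a).
Template matching with ranks. arXiv:2012.07937.

\bibitem[Arias-Castro and Zheng(2020b)]{AZm}
Arias-Castro, E. and L. Zheng (2020b).
Template matching and change point detection by M-estimation. arXiv:2009.04072.

\bibitem[H\'ajek(1968)]{hajek}
H\'ajek, J. (1968).
Asymptotic normality of simple linear rank statistics under alternatives.
{\em Annals of Mathematical Statistics} 39, 325--346.

\bibitem[Hjort and Pollard(1993)]{HP}
Hjort, N. L. and D. Pollard (1993).
Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
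{\em Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Ibragimov and Khas'minskii(1972)]{IK}
Ibragimov, I. A. and R. Z. Khas'minskii (1972).
Asymptotical behavior of some statistical estimators in the smooth case. I. Study of the likelihood ratio.
{\em Teoriya Veroyatnostei i ee Primeneniya} 17, 469--486.

\bibitem[Le Cam(1970)]{lecam}
Le Cam, L. (1970).
On the assumptions used to prove asymptotic normality of maximum likelihood estimates.
{\em Annals of Mathematical Statistics} 41, 802--828.

\bibitem[Pollard(1985)]{pollard}
Pollard, D. (1985).
New ways to prove central limit theorems.
{\em Econometric Theory} 1, 295--313.

\bibitem[Rockafellar(1966)]{rockafellar}
Rockafellar, R. T. (1966).
Characterization of the subdifferentials of convex functions.
{\em Pacific Journal of Mathematics} 17, 497--510.

\bibitem[Sherman(1993)]{sherman}
Sherman, R. P. (1993).
The limiting distribution of the maximum rank correlation estimator.
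{\em Econometrica} 61, 123--137.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998).
{\em Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
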